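\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\SPD}{\mathsf{SPD}}
\newcommand{\FM}{\mathsf{FM}}
\newcommand{\Adv}{\mathsf{Adv}}
\newcommand{\Cp}{\mathsf{Cap}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}

\title{The Expressive Power of Fr\'echet Mean Networks on the Manifold of Symmetric Positive Definite Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several neural architectures for symmetric positive definite (SPD) data replace weighted sums by weighted Fr\'echet means. They omit activation functions between these steps, because the means are already nonlinear. We study what such networks can compute when their depth and number of parameters are unrestricted. The input is a sequence of $T$ matrices with eigenvalues in $[1,\kappa]$. If the network uses matrices of size at most $n$, its log-score is uniformly close to a polynomial of degree $O(\sqrt\kappa)$. For fixed $\kappa$, the absolute sum of the coefficients is polynomial in $n$ and $\log T$, at any depth. Over a broad range of parameters, the number of sequences that can be shattered with a fixed margin is $n^{\Theta(\sqrt\kappa)}$. If the matrix size is unrestricted, the best ratio between the scores of two classes of binary encoded sequences is $\kappa/\Adv^2$, up to an additive $2$. Here $\Adv$ is the adversary bound that characterizes quantum query complexity. It follows that depth cannot replace matrix size, and that means cannot replace activations. For fixed $\kappa>2$, networks of $2\times2$ matrices shatter $2^T$ sequences with the Cholesky ReLU, and only $(\log T)^{O(1)}$ without it.
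\end{abstract}

\section{Introduction}

Covariance descriptors of video frames and diffusion tensors along a fiber tract are ordered collections of SPD matrices. A network for such data must combine several matrices without leaving the manifold, and the weighted Fr\'echet mean (wFM) is a natural way to do so. Chakraborty et al.~\cite{spdsru} used it to turn the statistical recurrent unit of \cite{sru} into an ungated recurrent model for SPD sequences, called SPD-SRU. Their design rests on two premises. The first is that moving averages can do the work of gates. The second is that the wFM is nonlinear enough for activations to be left out of the recurrence. ManifoldNet \cite{manifoldnet} adopts the second premise for deep convolutional models. Both models perform well with few parameters, which raises the question of what networks of means can represent.

Existing theory concerns other architectures. Kratsios and Papon \cite{kp} prove universal approximation for models that apply a Euclidean network, with its activations, in tangent spaces. Oswald and Massart \cite{om} show that the layers of SPDNet \cite{spdnet} collapse under semi-orthogonality constraints; see also \cite{maia}. Those arguments concern congruences and functions of a single matrix, and do not cover means of several inputs. Depth-independent capacity bounds for Euclidean networks \cite{grs} assume bounds on the norms of the weights.

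A separate literature relates matrix means to electrical networks \cite{ad,at,ka}, and operator monotone maps to Schur complements of linear pencils \cite{kv,palfia}. Effective resistances also govern the cost of certain quantum algorithms built from span programs \cite{br,jk}, and span programs characterize quantum query complexity \cite{reichardt,lmrss}. We use all of these ideas. However, the pencil that represents a network grows with the number of nodes. It therefore does not distinguish a deep network of $3\times3$ matrices from a network of arbitrarily large ones.

The \textbf{main contribution} of this work is a description of both cases that holds at every depth. For bounded matrix size, Theorem~\ref{thm:poly} shows that a network of means computes essentially a sampling statistic of bounded order. Theorem~\ref{thm:cap} then determines its capacity up to a constant in the exponent. For unbounded matrix size, Theorem~\ref{thm:adv} gives the optimal margin of every classification task on binary encoded sequences. Section~\ref{sec:app} applies these results to the two premises above.

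\section{Preliminaries: Means, pivots and queries}

We write $A[v]=v^\top Av$, and $\preceq$ for the positive semidefinite order. The letter $C$ denotes absolute constants.

\medskip\noindent\textbf{Weighted Fr\'echet means:}
For $A_i\in\SPD(n)$ and weights $w_i\ge0$ of sum $1$, the wFM is the unique minimizer of $M\mapsto\sum_iw_id^2(A_i,M)$. We allow both the Stein metric \cite{sra} and the $\mathsf{GL}(n)$-invariant metric:
\[
d^2(A,B)=\log\det\tfrac{A+B}{2}-\tfrac12\log\det(AB)
\qquad\text{or}\qquad
d^2(A,B)=\|\log(A^{-1/2}BA^{-1/2})\|_F^2 .
\]
Both means commute with invertible congruences. For $0<\beta<1$, the Stein mean of scalars $s,x$ with weights $\frac{1+\beta}2,\frac{1-\beta}2$ is the positive root $m=m_\beta(s,x)$ of
\begin{equation}\label{eq:scalar}
m^2+\beta(x-s)m-sx=0 .
\end{equation}
It tends to $\beta s$ as $x\to0$, to $s/\beta$ as $x\to\infty$, and to $\sqrt{sx}$ as $\beta\to0$.

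\medskip\noindent\textbf{Cholesky pivots and ReLU:}
If $A=LL^\top$ is the Cholesky factorization, the $j$th \emph{pivot} of $A$ is
\[
\pi_j(A)=L_{jj}^2=\min_{v\in\mathbf R^{j-1}}A[(v,1,0,\dots,0)] .
\]
Hence, for every affine subspace $\mathcal K$ not containing $0$, there are an orthogonal $g$, an index $j$ and a constant $c>0$ such that
\begin{equation}\label{eq:pivot}
\min_{w\in\mathcal K}A[w]=c\,\pi_j(gAg^\top)\qquad\text{for all }A.
\end{equation}
The \emph{Cholesky ReLU} of \cite{spdsru} replaces the negative entries of $L$ by zero. It leaves the pivots unchanged.

\medskip\noindent\textbf{Inputs and tasks:}
An input is a sequence $X=(X_1,\dots,X_T)$ of \emph{tokens} in $\SPD(q)$. For a \emph{range} $\kappa\ge2$, let $\cX_\kappa$ be the set of inputs with $I\preceq X_t\preceq\kappa I$ for all $t$. Data lying in a geodesic ball belong to some $\cX_\kappa$ after rescaling. A \emph{task} is a pair of disjoint, nonempty, finite sets $\cC_0,\cC_1\subset\cX_\kappa$. It is \emph{symbolic} if $q\ge2$ and every token is one of the tensors
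\[
E_a=I+(\kappa-1)e_ae_a^\top,\qquad a\in\{1,\dots,q\}.
\]
We then identify inputs with words over $\{1,\dots,q\}$.

\medskip\noindent\textbf{The adversary bound:}
The \emph{general adversary bound} $\Adv$ of a task \cite{hls} is the least number for which there are vectors $u_{X,t}$ in a Hilbert space with
\begin{equation}\label{eq:adv}
\sum_{t:\,X_t\ne Y_t}\langle u_{X,t},u_{Y,t}\rangle=1\quad(X\in\cC_0,\ Y\in\cC_1),
\qquad
\sum_t\|u_{X,t}\|^2\le\Adv\quad(X\in\cC_0\cup\cC_1).
\end{equation}
The space can be taken real and finite dimensional. The number of queries to the tokens that a bounded-error quantum algorithm needs to decide the class is $\Theta(\Adv)$ \cite{reichardt,lmrss}.

\section{Fr\'echet mean networks in the space of SPD matrices}

\paragraph{Which networks are covered?}
We use one definition that contains recurrent and convolutional models.

\begin{definition}
A \emph{Fr\'echet network} is a finite directed acyclic graph with one output node. Each node holds an SPD matrix of one of the following kinds:
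\begin{itemize}
\item[(a)] a token or a constant;
\item[(b)] a wFM of earlier nodes, with fixed weights, for either metric;
\item[(c)] $W^\top AW$, where $A$ is an earlier node and $W$ is fixed and has full column rank;
\item[(d)] the direct sum of two earlier nodes;
\item[(e)] a pivot of an earlier node.
\end{itemize}
Its \emph{size} is the largest dimension of a matrix at any node. It is a \emph{score network} if its output $F(X)$ is a scalar. The \emph{contrast} of a score network on a task is $\rho=\min_{\cC_1}F/\max_{\cC_0}F$.
\end{definition}

The size places no restriction on depth, number of channels or number of parameters. Stacks of wFM layers as in \cite{manifoldnet} are Fr\'echet networks. So is the recurrence of SPD-SRU, with any number of scales. With one scale $\alpha$ and orthogonal matrices $g_r,g_p$, it reads
\begin{equation}\label{eq:sru}
\Phi_t=g_p\,\FM\big(\{g_rM_{t-1}g_r^\top,X_t\},w\big)\,g_p^\top,
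\qquad
M_t=\FM\big(\{M_{t-1},\Phi_t\},\alpha\big),
\end{equation}
where $M_0$ is diagonal. The output of the layer is the Cholesky ReLU of $g_yM_tg_y^\top$, with $g_y$ orthogonal, so its pivots are score networks. The recursive mean estimators of \cite{spdsru,manifoldnet} are chains of two-point wFMs and are also covered.

Nodes of kind (e) are only a convenience. By \eqref{eq:scalar} and congruence invariance, the Stein mean of $A\in\SPD(j)$ and $\mathrm{diag}(1/c,\dots,1/c,c)$, with the weights used there, tends to $\beta A+(\beta^{-1}-\beta)\pi_j(A)e_je_j^\top$ as $c\to\infty$. Multiplying the last entry by $\beta$ and letting $\beta\to0$ recovers the pivot.

\paragraph{Which operations suffice for the analysis?}
Given a matrix $\left(\begin{smallmatrix}A&v\\v^\top&\delta\end{smallmatrix}\right)$ with $\delta$ scalar, \emph{deletion} returns $A$ and \emph{elimination} returns $A-vv^\top/\delta$. Call a network \emph{elementary} if it is built from tokens and constants by direct sums, invertible congruences, deletions and eliminations. The following reduction uses standard facts about matrix means. The bound on the size is what we need from it.

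\begin{proposition}\label{prop:elem}
Every Fr\'echet network of size $n$ is a pointwise limit of elementary networks of size at most $2n$.
\end{proposition}

\begin{proof}
By induction on the nodes, every elementary network satisfies
\begin{equation}\label{eq:mono}
c\ge1\ \text{ and }\ X_t\preceq cY_t\text{ for all }t\quad\Longrightarrow\quad F(X)\preceq cF(Y).
\end{equation}
Thus it is nonexpansive for the Thompson metric, and pointwise convergence to an SPD-valued map is locally uniform. Let $\mathcal E$ be the class of SPD-valued limits of elementary networks of size at most $2n$, with any list of SPD arguments. It is closed under composition and under SPD-valued pointwise limits, and it contains (a), (c), (d) and (e).

For $A,B$ of the same dimension, at most $n$, we have
\[
(A+B)[v]=(A\oplus B)[(v,v)],\qquad (A^{-1}+B^{-1})^{-1}[v]=\min_u\,(A\oplus B)[(v-u,u)].
\]
Combining arguments two at a time shows that $\mathcal E$ contains all weighted arithmetic and harmonic means of such matrices.

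The stationarity equation of the Stein mean is $M=\Psi(M)$, where
\[
\Psi(M)=\Big(\sum_iw_i\big(\tfrac{M+A_i}2\big)^{-1}\Big)^{-1}.
\]
If $M\preceq cM'$ with $c>1$, then $\Psi(M)\prec c\Psi(M')$. Taking $c$ minimal shows that $\Psi$ has at most one fixed point. The map $\Psi$ is monotone, so its iterates starting from $\sum_iA_i$ decrease and stay above any common lower bound of the $A_i$. They converge to the Stein mean, which therefore lies in $\mathcal E$.

For $0<s<1$, the weighted geometric mean
\[
M\#_sA=\frac{\sin\pi s}{\pi}\int_0^1\big((1-u)M^{-1}+uA^{-1}\big)^{-1}u^{s-1}(1-u)^{-s}\,du
\]
lies in $\mathcal E$. Lim and P\'alfia \cite{lp} proved that the iterates of $M\mapsto\sum_iw_i\,M\#_sA_i$ converge to a unique fixed point, and that this point tends to the $\mathsf{GL}(n)$-invariant wFM as $s\to0$. So that mean lies in $\mathcal E$ too.
\end{proof}

\paragraph{Remark.}
Property \eqref{eq:mono} passes to all Fr\'echet networks. A network of contrast $\rho>1$ therefore still separates the classes when every token is perturbed by a factor less than $\sqrt\rho$ in the semidefinite order. In this sense $\log\rho$ is the margin.

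\section{A depth-independent description of networks on $\SPD(n)$}

Throughout this section $q\le n$. We use the Cayley coordinates
\[
Z_t=(X_t-\sqrt\kappa I)(X_t+\sqrt\kappa I)^{-1},\qquad X_t=\sqrt\kappa\,(I+Z_t)(I-Z_t)^{-1}.
\]
On $\cX_\kappa$ we have $\|Z_t\|\le r$, where $r=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\le e^{-2/\sqrt\kappa}$. Let $z$ list the entries of all the $Z_t$ on or above the diagonal. There are at most $Tn^2$ of them, and each lies in $[-1,1]$. For a polynomial or power series $P$, let $\|P\|_1$ be the sum of the absolute values of its coefficients. This norm is submultiplicative.

\begin{theorem}\label{thm:poly}
Let $F$ be a score network of size at most $n$. Let $0<\varepsilon\le1$ and $D=\lceil\frac12\sqrt\kappa\log(4/\varepsilon)\rceil$. There are a constant $c_0$ and a polynomial $P$ of degree at most $D$, without constant term, such that
\[
\sup_{X\in\cX_\kappa}|\log F(X)-c_0-P(z)|\le\varepsilon,
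\qquad
\|P\|_1\le B:=\big(Cn^6D\log(2nT)\big)^D .
\]
\end{theorem}

\paragraph{Key Observation.}
The bound on the degree comes from analyticity. The bound on the coefficients is harder, because every elimination creates new terms and there may be arbitrarily many eliminations. The new terms are quadratic in the column that is removed. Removing that column also increases a matrix entropy, by an amount that is again quadratic in the column. Since the total entropy is logarithmic in the number of monomials, it can pay for all the new terms.

An entropy was used to control successive Schur complements of graph Laplacians by Schild, Rao and Srivastava \cite{srs}. Here the accounting has to survive arbitrary congruences and cover all degrees, so we carry it out in the semidefinite order.

\paragraph{A matrix entropy.}
For $0<a<b$ define
\begin{equation}\label{eq:g}
h(x)=\int_a^b\frac{x}{x+\lambda}\,d\lambda\qquad(x\ge0).
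\end{equation}
This function is operator monotone, and $0\le h(x)\le x\log(b/a)$. A subscript $11$ denotes the result of deletion.

\begin{proposition}\label{prop:gap}
Let $\Pi=\left(\begin{smallmatrix}A&v\\v^\top&\delta\end{smallmatrix}\right)$ have dimension at most $N$, with $0\preceq\Pi\preceq\tau I$. If $a\le N\tau$ and $b\ge2N^3\tau$, then
\[
h(A)-h(\Pi)_{11}\succeq\frac{vv^\top}{30N^3\tau}.
\]
\end{proposition}

\begin{proof}
Fix a vector $y$. Put $f(\lambda)=y^\top(A+\lambda)^{-1}v$ and $\sigma(\lambda)=\delta+\lambda-v^\top(A+\lambda)^{-1}v$, so that $0<\sigma(\lambda)\le\tau+\lambda$. Since $x/(x+\lambda)=1-\lambda/(x+\lambda)$, the block inversion formula gives
\[
\big(h(A)-h(\Pi)_{11}\big)[y]=\int_a^b\frac{\lambda}{\sigma(\lambda)}f(\lambda)^2\,d\lambda\ge\frac12\int_{N\tau}^bf(\lambda)^2\,d\lambda .
\]
Substitute $\lambda=N\tau/u$. By Cramer's rule,
\[
f=\frac{u}{N\tau}\cdot\frac{R(u)}{Q(u)},\qquad Q(u)=\det\Big(I+\frac{uA}{N\tau}\Big),
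\]
where $R$ is a polynomial of degree less than $N$ with $R(0)=y^\top v$. On $[0,1]$ we have $1\le Q\le e$. With $u_0=N\tau/b\le1/(2N^2)$, it follows that
\[
\frac12\int_{N\tau}^bf^2\,d\lambda\ge\frac1{2e^2N\tau}\int_{u_0}^1R^2\,du .
\]
The $j$th orthonormal Legendre polynomial on $[0,1]$ is bounded by $\sqrt{2j+1}$. By Cauchy--Schwarz, $\max_{[0,1]}R^2\le N^2\int_0^1R^2$. Therefore
\[
\int_{u_0}^1R^2\ge\frac12\int_0^1R^2\ge\frac{R(0)^2}{2N^2}.
\]
The claim follows because $4e^2<30$.
\end{proof}

\paragraph{Bounding the Taylor coefficients.}
We now construct a certificate that passes from node to node without loss.

\begin{proposition}\label{prop:taylor}
Let $F$ be an elementary network of size at most $2n$ with scalar output, and let $D\ge1$. Let $s_k(z)$ be the homogeneous part of degree $k$ in the Taylor series of $\log F$ at $z=0$. Then
\[
\sum_{k=1}^D\|s_k\|_1\le\big(Cn^6D\log(2nT)\big)^D .
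\]
\end{proposition}

\begin{proof}
List the signed monomials $\pm z^\alpha$ with $1\le|\alpha|\le D$ as $\mu_1,\dots,\mu_J$. Then $J\le2(Tn^2+1)^D$. Set
\[
N=2n,\qquad L=\log(6N^4J),\qquad \eta=\frac1{360N^4L},\qquad \theta=\frac{\eta}{4n^2}.
\]
Take $a=\eta/J$ and $b=6N^4\eta$ in \eqref{eq:g}, so that $\log(b/a)=L$. Put $\phi(x)=x-h(x)/(2L)$. For $A,E\succeq0$ we have
\begin{equation}\label{eq:phi}
\tfrac12A\preceq\phi(A)\preceq A,\qquad \phi(A+E)\preceq\phi(A)+E .
\end{equation}
The last inequality holds because $h$ is operator monotone.

Replace $z$ by $\theta z$ in the tokens. Regard the value $S(z)$ of each node as a power series, modulo terms of degree greater than $D$. Call the node \emph{certified} if, for some square $G$ with $G^\top S(0)G=I$,
\begin{equation}\label{eq:cert}
G^\top S(z)G=I+\sum_j\mu_j\Pi_j,\qquad \Pi_j\succeq0,\qquad \sum_j\phi(\Pi_j)\preceq\eta I .
\end{equation}
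Two choices of $G$ differ by an orthogonal factor, so if one choice works then all do. By \eqref{eq:phi}, a certificate satisfies $\sum_j\Pi_j\preceq2\eta I$. We prove by induction that every node is certified.

\emph{Constants and tokens.} For a constant take $\Pi_j=0$. A normalized token is $I+2\sum_{k\ge1}\theta^kZ_t^k$. Its nonconstant coefficients are symmetric, and their operator norms sum to at most $2\sum_{k\ge1}(\theta n^2)^k\le\eta$. Splitting each coefficient into its positive and negative parts gives \eqref{eq:cert}.

\emph{Congruences and direct sums.} An invertible congruence is absorbed into $G$. For a direct sum, take the direct sum of the two certificates.

\emph{Deletion.} Choose $G$ upper triangular. Then deletion applied to $G^\top SG$ gives a normalized form of the new node. Write
\[
\Pi_j=\begin{pmatrix}A_j&v_j\\v_j^\top&\delta_j\end{pmatrix},\qquad
\tau_j=\operatorname{tr}\Pi_j+\frac\eta J,\qquad
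\Omega=\sum_j\frac{v_jv_j^\top}{\tau_j}.
\]
We have $\tau_j\ge a$ and $\sum_j\tau_j\le3N\eta$, so Proposition~\ref{prop:gap} applies to each $\Pi_j$ with $\tau=\tau_j$. Since $\phi(A_j)=\phi(\Pi_j)_{11}-\big(h(A_j)-h(\Pi_j)_{11}\big)/(2L)$, summing over $j$ gives
\begin{equation}\label{eq:slack}
\sum_j\phi(A_j)\preceq\eta I-\frac{\Omega}{60N^3L}=\eta I-6N\eta\,\Omega .
\end{equation}
In particular, the $A_j$ certify the new node.

\emph{Elimination.} Choose $G$ lower triangular. Elimination minimizes the quadratic form over the last coordinate, and $G$ preserves the last coordinate axis. So elimination applied to $G^\top SG$ gives a normalized form of the new node. With the same notation, \eqref{eq:slack} holds again, and this normalized form is
\[
I+\sum_j\mu_jA_j-\frac{v(z)v(z)^\top}{\delta(z)},\qquad
v(z)=\sum_j\mu_jv_j,\quad \delta(z)=1+\sum_j\mu_j\delta_j .
\]
Since $\sum_j\delta_j\le2\eta$, we have $\|1/\delta\|_1\le2$. With $y_j=v_j/\tau_j$, polarization gives
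\[
v(z)v(z)^\top=\sum_{j,k}\mu_j\mu_k\,\frac{\tau_j\tau_k}4\Big((y_j+y_k)(y_j+y_k)^\top-(y_j-y_k)(y_j-y_k)^\top\Big).
\]
This expresses $vv^\top$ as a sum of signed monomials times positive semidefinite matrices. Those matrices add up to
\[
\sum_{j,k}\frac{\tau_j\tau_k}2\big(y_jy_j^\top+y_ky_k^\top\big)=\Big(\sum_k\tau_k\Big)\Omega\preceq3N\eta\,\Omega .
\]
Multiply by $-1/\delta(z)$, discard the terms of degree greater than $D$, and collect equal signed monomials. We obtain $-vv^\top/\delta=\sum_j\mu_jE_j$ with $E_j\succeq0$ and $\sum_jE_j\preceq6N\eta\,\Omega$. By \eqref{eq:phi} and \eqref{eq:slack},
\[
\sum_j\phi(A_j+E_j)\preceq\sum_j\phi(A_j)+\sum_jE_j\preceq\eta I .
\]
Thus the matrices $A_j+E_j$ certify the new node, and the induction is complete.

At the output we get $F(\theta z)/F(0)=1+H(z)$ up to degree $D$, with $\|H\|_1\le2\eta$. Hence $\|\log(1+H)\|_1\le1$, and so $\sum_{k=1}^D\theta^k\|s_k\|_1\le1$. Finally, $\theta^{-1}\le Cn^6D\log(2nT)$.
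\end{proof}

\paragraph{From the base point to the whole domain.}
It remains to sum the Taylor series. We use multipliers of a kind that is classical in the approximation of analytic functions \cite{babenko}.

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Take $c_0=\log F(\sqrt\kappa I,\dots,\sqrt\kappa I)$. The admissible polynomials form a compact set, so by Proposition~\ref{prop:elem} we may assume that $F$ is elementary of size at most $2n$.

Fix $X\in\cX_\kappa$. For complex $|\zeta|<1$, the tokens with Cayley coordinates $\zeta z/r$ have positive definite Hermitian part. Every elementary operation preserves this property. For elimination, note that the Schur complement $S'$ of $S$ satisfies $y^*S'y=w^*Sw$, where $w$ extends $y$ so that the last coordinate of $Sw$ vanishes. Hence $\log F-c_0$, evaluated at these tokens, is a holomorphic function $f(\zeta)=\sum_{k\ge1}f_k\zeta^k$ on the unit disc with $|\operatorname{Im}f|<\pi/2$. Its coefficients are real, $f_kr^k=s_k(z)$, and $f(r)=\log F(X)-c_0$.

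The boundary function of $2i\operatorname{Im}f$ is bounded by $\pi$ and has Fourier series $\sum_kf_k(e^{ik\omega}-e^{-ik\omega})$. Multiply it by $e^{-iD\omega}$ and evaluate the Poisson integral at $r$. This gives
\[
\Big|\sum_{k\ge1}f_k\big(r^{|k-D|}-r^{k+D}\big)\Big|\le\pi .
\]
After multiplication by $r^D/(1-r^{2D})$, this reads
\[
|f(r)-P(z)|\le\frac{\pi r^D}{1-r^{2D}},\qquad\text{where}\quad
P=\sum_{1\le k<D}\frac{1-r^{2(D-k)}}{1-r^{2D}}\,s_k .
\]
Since $r^D\le\varepsilon/4$, the error is at most $\varepsilon$. The multipliers lie in $[0,1]$, so Proposition~\ref{prop:taylor} gives $\|P\|_1\le B$.
\end{proof}

\begin{corollary}\label{cor:sample}
In the setting of Theorem~\ref{thm:poly}, one can estimate $\log F(X)$ within $2\varepsilon$, with probability at least $2/3$, by reading $O(DB^2/\varepsilon^2)$ tokens. Their positions are drawn from a distribution that does not depend on $X\in\cX_\kappa$.
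\end{corollary}

\begin{proof}
Write $P=\sum_\alpha c_\alpha z^\alpha$; we may assume $P\ne0$. Draw $\alpha$ with probability $|c_\alpha|/\|P\|_1$. The variable $\|P\|_1\operatorname{sign}(c_\alpha)z^\alpha$ has mean $P(z)$, is bounded by $B$, and depends on at most $D$ tokens. Average independent copies and apply Chebyshev's inequality.
\end{proof}

\paragraph{Capacity analysis.}
Say that a finite subset of $\cX_\kappa$ is \emph{shattered} at size $n$ if every split into two nonempty classes is realized with contrast at least $2$ by some score network of size at most $n$. Let $\Cp(n,T,\kappa)$ be the largest cardinality of such a set. The next result shows in particular that the exponent $\sqrt\kappa$ has the correct order.

\begin{theorem}\label{thm:cap}
Let $2\le q\le n$. Then
\[
\Cp(n,T,\kappa)\le\big(n\kappa\log(2T)\big)^{C\sqrt\kappa}.
\]
If $n\ge6$, $\kappa\ge25$ and $T\ge n\sqrt\kappa$, then $\Cp(n,T,\kappa)\ge(n/6)^{\lfloor\sqrt\kappa/5\rfloor}$. In particular,
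\[
\Cp(n,T,\kappa)=n^{\Theta(\sqrt\kappa)}\qquad\text{whenever}\quad 25\le\kappa\le n\quad\text{and}\quad n\sqrt\kappa\le T\le2^n .
\]
\end{theorem}

\begin{proof}
\emph{Upper bound.} Apply Theorem~\ref{thm:poly} with $\varepsilon=\frac14\log2$, so that $D\le3\sqrt\kappa$. Take $m$ disjoint pairs from a shattered set, with Cayley coordinates $(z_i,z_i')$. For every $\sigma\in\{\pm1\}^m$ there is an admissible $P$ with $\sigma_i(P(z_i)-P(z_i'))\ge2\varepsilon$ for all $i$. Average over $i$ and over uniform $\sigma$. With the $J$ signed monomials $\mu_j$ as above, the standard maximal inequality for Rademacher sums gives
\[
2\varepsilon\le B\;\mathbf E\max_j\frac1m\sum_i\sigma_i\big(\mu_j(z_i)-\mu_j(z_i')\big)\le2B\sqrt{\frac{2\log J}{m}} .
\]
Thus $m\le2B^2\varepsilon^{-2}\log J$, which proves the bound.

\emph{Lower bound.} We may assume $q=2$, since larger tokens can be padded with an identity block that the network discards. As in the Bernstein--Vazirani problem \cite{bv}, we use a Hadamard code. Let $\ell>n/6$ be the largest power of two with $3\ell\le n$. Let $\mathcal H\subset\{1,2\}^\ell$ consist of $\ell$ words, any two of which differ in $\ell/2$ places. For $a\in\mathcal H$ define vectors in $\mathbf R^{2\ell}$ by
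\[
j_a=\sqrt{2/\ell}\,(e_{a_1},\dots,e_{a_\ell}),\qquad w_a=\sqrt{2/\ell}\,(e_{3-a_1},\dots,e_{3-a_\ell}).
\]
Then $\langle w_a,j_b\rangle$ is $0$ if $a=b$ and $1$ otherwise.

Let $k=\lfloor\sqrt\kappa/5\rfloor$. Consider the $\ell^k$ inputs that consist of $k$ words of $\mathcal H$ followed by fixed padding, and split them arbitrarily into two classes. Let $S_i$ be the direct sum of the tokens in the $i$th word. If that word is $a$, then $S_i[w_a]=2$ and $S_i^{-1}[j_a]=2/\kappa$.

For $p\in\mathcal H^k$, let $F_p$ be the constant $1$ if $p$ is in class $0$, and the constant $\kappa$ otherwise. For $i=k,\dots,1$ and $p\in\mathcal H^{i-1}$, define
\[
F_p=\min_{w\in\mathbf R^{2\ell}}\Big(S_i[w]+\sum_{b\in\mathcal H}F_{pb}\,\big(1-\langle w,j_b\rangle\big)^2\Big).
\]
This is the last pivot of the congruence of $S_i\oplus\mathrm{diag}(F_{pb})_b$ by the injective map $(w,u)\mapsto(w,(u-\langle w,j_b\rangle)_b)$. So $F_\emptyset$ is a score network of size $3\ell$.

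Suppose the $i$th word of the input is $a$. Taking $w=w_a$ gives $F_p\le2+F_{pa}$. In the other direction, Cauchy--Schwarz gives $S_i[w]\ge\frac\kappa2\langle w,j_a\rangle^2$. Keeping only the term $b=a$ and minimizing yields $1/F_p\le2/\kappa+1/F_{pa}$. Following the input through its $k$ words, we find $F_\emptyset\le2k+1$ on class $0$ and $F_\emptyset\ge\kappa/(2k+1)$ on class $1$. The contrast is at least $\kappa/(9k^2)>2$.
\end{proof}

Some dependence on $\log T$ is also necessary. One can shatter $\lfloor\log_2T\rfloor$ words by devoting one position to each labelling.

\section{The optimal margin when the matrix size is unrestricted}

We now remove the bound on the size, and ask for the best contrast on a given task.

\begin{theorem}\label{thm:adv}
If a score network has contrast $\rho>1$ on a task in $\cX_\kappa$, then
\begin{equation}\label{eq:upper}
\rho-2+\rho^{-1}\le\kappa/\Adv^2 .
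\end{equation}
If the task is symbolic, some score network has contrast at least $\kappa/((q-1)\Adv^2)$. Thus, for every symbolic task with $q=2$, the supremum $\rho^*$ of the contrast over all score networks satisfies
\[
\frac{\kappa}{\Adv^2}\le\rho^*\le\frac{\kappa}{\Adv^2}+2 .
\]
\end{theorem}

\paragraph{Proposed Idea.}
An elementary network minimizes an energy that is affine in the tokens. Comparing the minimizers for two inputs gives a kernel identity of the type studied in \cite{kv}. We turn this identity into a solution of \eqref{eq:adv}. For the converse we adapt Reichardt's construction of span programs \cite{reichardt} to a finite range $\kappa$.

\begin{proposition}\label{prop:factor}
For every elementary network $F$ there are matrices $U_t(X),V_t(X)$ such that, for all $X,Y\in\cX_\kappa$,
\[
F(Y)-F(X)=\sum_{t:\,X_t\ne Y_t}U_t(X)^\top V_t(Y),
\]
and both $\sum_tU_t(X)^\top U_t(X)$ and $\sum_tV_t(X)^\top V_t(X)$ are at most $\sqrt\kappa\,F(X)$.
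\end{proposition}

\begin{proof}
There are a fixed linear subspace $K$ and a block matrix $\bX=I\oplus\bigoplus_t\bX_t$, where $\bX_t$ is a direct sum of copies of $X_t$, such that
\[
F(X)[v]=\min\{\bX[w]:(v,w)\in K\}.
\]
Indeed, for a token take $w=v$, and for a constant $A$ take $w=A^{1/2}v$ in the identity block. For a direct sum, take the product of the two subspaces, using separate copies of the tokens. A congruence or a deletion is a linear substitution in $v$. For an elimination, project away the last coordinate of $v$.

The minimizer is unique and linear in $v$. Write it as $W(X)v$, with blocks $W_t(X)v$. It is $\bX$-orthogonal to $\{w:(0,w)\in K\}$, and this subspace contains the range of $W(Y)-W(X)$. Hence $F(X)=W(X)^\top\bX W(Y)$. In the same way $F(Y)=W(X)^\top\bY W(Y)$. Subtracting,
\[
F(Y)-F(X)=\sum_{t:\,X_t\ne Y_t}W_t(X)^\top(\bY_t-\bX_t)W_t(Y).
\]
With $c=\kappa^{1/4}$, the required factorization is given by
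\[
U_t(X)=\begin{pmatrix}cI\\c^{-1}(\bX_t-I)\end{pmatrix}W_t(X),\qquad
V_t(Y)=\begin{pmatrix}c^{-1}(\bY_t-I)\\-cI\end{pmatrix}W_t(Y).
\]
For $1\le\lambda\le\kappa$ we have $c^2+(\lambda-1)^2/c^2\le\sqrt\kappa\,\lambda$. The bounds now follow from $\sum_tW_t(X)^\top\bX_tW_t(X)\preceq F(X)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adv}]
By Proposition~\ref{prop:elem}, it suffices to prove \eqref{eq:upper} for elementary $F$. Rescale so that $F\le\rho^{-1/2}$ on $\cC_0$ and $F\ge\rho^{1/2}$ on $\cC_1$. Since $F$ is scalar, $U_t$ and $V_t$ are vectors. For $X\in\cC_0$ and $Y\in\cC_1$ put
\[
u_{X,t}=U_t(X)\otimes\big(F(X)^k\big)_{k\ge0},\qquad
u_{Y,t}=V_t(Y)\otimes\big(F(Y)^{-k-1}\big)_{k\ge0}.
\]
The two geometric sequences have inner product $1/(F(Y)-F(X))$, so the equalities in \eqref{eq:adv} hold. The sums of squared norms are at most
\[
\frac{\sqrt\kappa}{F(X)^{-1}-F(X)}\qquad\text{and}\qquad\frac{\sqrt\kappa}{F(Y)-F(Y)^{-1}}.
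\]
Thus $\Adv\le\sqrt\kappa/(\rho^{1/2}-\rho^{-1/2})$, which is \eqref{eq:upper}.

Now let the task be symbolic, and take an optimal solution of \eqref{eq:adv} in $\mathbf R^k$. Put $\bX=\bigoplus_t(I_k\otimes X_t)$, and let $\mathbf 1\in\mathbf R^q$ be the all-ones vector. For words $x\in\cC_0$ and $y\in\cC_1$, with block matrices $\bX$ and $\bY$, set
\[
w_x=\bigoplus_tu_{x,t}\otimes(\mathbf 1-e_{x_t}),\qquad j_y=\bigoplus_tu_{y,t}\otimes e_{y_t}.
\]
Then $\langle w_x,j_y\rangle=1$, $\bX[w_x]\le(q-1)\Adv$ and $\bY^{-1}[j_y]\le\Adv/\kappa$. Let $\mathcal K$ be the affine hull of the $w_x$. Every $w\in\mathcal K$ has $\langle w,j_y\rangle=1$, so $0\notin\mathcal K$. By \eqref{eq:pivot},
\begin{equation}\label{eq:opt}
F(X)=\min_{w\in\mathcal K}\bX[w]
\end{equation}
is a score network. It is at most $(q-1)\Adv$ on $\cC_0$. By Cauchy--Schwarz it is at least $\kappa/\Adv$ on $\cC_1$.
\end{proof}

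\paragraph{How much of this can one SPD-SRU layer do?}
The original recurrence, with weights shared across time, achieves the same lower bound with $\sqrt\kappa$ in place of $\kappa$. It only needs to be fed rescaled copies of each token.

\begin{proposition}\label{prop:sru}
Consider a symbolic task and any $\rho<\sqrt\kappa/((q-1)\Adv^2)$. There are a positive diagonal matrix $\Lambda$ and an SPD-SRU layer \eqref{eq:sru} with Stein means such that, on the inputs $\Lambda\otimes X_t$, one pivot of the final output has contrast at least $\rho$.
\end{proposition}

\begin{proof}
With $k$ as above, divide the state into $T$ blocks of dimension $kq$. Let $g_r$ shift the blocks cyclically, and take $g_p=I$ and $\Lambda=I_k\oplus cI_{(T-1)k}$. Give the input the weight $(1-\beta)/2$ in the first mean of \eqref{eq:sru}. All matrices are diagonal, so the means act entrywise.

We compute the limit as $c\to\infty$ and as the weight of $M_{t-1}$ in the second mean tends to $0$. Each block is moved into the first position at exactly one time $t\in\{1,\dots,T\}$. Initialize that block as $\beta^{t-1}I$. By \eqref{eq:scalar}, it is multiplied by $1/\beta$ at each step other than step $t$. It therefore equals $I$ when it meets $I_k\otimes X_t$, and it ends as
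\[
\beta^{t-T}I_k\otimes\big(I+(\kappa_\beta-1)e_{x_t}e_{x_t}^\top\big),\qquad \kappa_\beta=m_\beta(1,\kappa).
\]
So the limit of $M_T$ is a fixed invertible congruence of the matrix $\bX$ in \eqref{eq:opt}, with $\kappa$ replaced by $\kappa_\beta$. By \eqref{eq:pivot}, some $g_y$ and some pivot give contrast at least $\kappa_\beta/((q-1)\Adv^2)$ in the limit. Since $\kappa_\beta\to\sqrt\kappa$ as $\beta\to0$ and the task is finite, finite positive parameters achieve $\rho$.
\end{proof}

\paragraph{Can a different last layer help?}
Classifiers often act on the logarithm of a matrix-valued output \cite{spdnet}. The obstruction already holds for distances between these features, so it applies to every Lipschitz classifier placed after them.

\begin{proposition}\label{prop:decoder}
Let $F$ be a Fr\'echet network of any size with $p\times p$ output. Suppose that $\|\log F(Y)-\log F(X)\|_F\ge\gamma>0$ for all $X\in\cC_0$ and $Y\in\cC_1$. Then $\gamma\le4p^{5/2}\sqrt\kappa/\Adv$.
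\end{proposition}

\begin{proof}
By approximation we may assume that $F$ is elementary. Let $\widetilde U_t(X)$ send $v\in\mathbf R^p$ to the function $\lambda\mapsto U_t(X)(F(X)+\lambda)^{-1}v$ in $L^2(0,\infty)$. Define $\widetilde V_t$ in the same way. We have
\[
\log A'-\log A=\int_0^\infty(A+\lambda)^{-1}(A'-A)(A'+\lambda)^{-1}d\lambda,
\qquad \int_0^\infty A(A+\lambda)^{-2}d\lambda=I .
\]
So Proposition~\ref{prop:factor} gives
\[
\Delta:=\log F(Y)-\log F(X)=\sum_{t:\,X_t\ne Y_t}\widetilde U_t(X)^*\widetilde V_t(Y),
\]
where $\sum_t\widetilde U_t^*\widetilde U_t$ and $\sum_t\widetilde V_t^*\widetilde V_t$ are at most $\sqrt\kappa I$.

The symmetric $p\times p$ matrices form a Euclidean space of dimension $\nu\le p^2$. On it let $\psi(S)$ be proportional to $(1-4\|S\|_F^2/\gamma^2)_+$, with $\|\psi\|_2=1$. Let $\xi$ be a random symmetric matrix with density $|\widehat\psi|^2$. Its characteristic function is the autocorrelation of $\psi$, which vanishes at $\Delta$. Also
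\[
\mathbf E\|\xi\|_F^2=\int\|\nabla\psi\|^2=\frac{2\nu(\nu+4)}{\gamma^2}\le\frac{10p^4}{\gamma^2}.
\]
With $s$ independent and uniform on $[0,1]$,
\[
1=\mathbf E\big[1-e^{i\langle\xi,\Delta\rangle}\big]
=-i\,\mathbf E\big[\langle\xi,\Delta\rangle\,e^{-is\langle\xi,\log F(X)\rangle}e^{is\langle\xi,\log F(Y)\rangle}\big].
\]
Let $\xi=\sum_l\xi_lv_lv_l^\top$ be the spectral decomposition. Then
\[
\langle\xi,\Delta\rangle=\sum_{t:\,X_t\ne Y_t}\sum_l\xi_l\,\big\langle\widetilde U_t(X)v_l,\widetilde V_t(Y)v_l\big\rangle .
\]
Give each side of the inner product the factor $|\xi_l|^{1/2}$ and its own exponential, and give one side the factor $-i\operatorname{sign}\xi_l$. As functions of $(\xi,s,l)$, the resulting vectors satisfy the equalities in \eqref{eq:adv}. Hence
\[
\Adv\le\sqrt\kappa\;\mathbf E\sum_l|\xi_l|\le\sqrt{\kappa p}\;\mathbf E\|\xi\|_F\le4p^{5/2}\sqrt\kappa/\gamma. \qedhere
\]
\end{proof}

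\section{Applications}\label{sec:app}

The results above address three questions about network design. \textbf{(1)} Which temporal patterns can be recognized by averaging alone? \textbf{(2)} Can depth make up for small matrices? \textbf{(3)} Does the nonlinearity of the wFM make activations redundant?

\subsection{Recognizing temporal patterns}

By Theorem~\ref{thm:adv}, contrast $2$ on a symbolic task requires $\kappa\ge\Adv^2/2$, and is attained once $\kappa\ge2(q-1)\Adv^2$. Known values of the adversary bound now give sharp answers. Deciding whether a symbol ever occurs in a binary word has $\Adv=\sqrt T$, so it needs range $\Theta(T)$. Tracking the parity of its occurrences has $\Adv=T$, so it needs range $\Theta(T^2)$. At a fixed range, Proposition~\ref{prop:decoder} shows that neither task can be solved for all $T$ with a fixed margin and a fixed output dimension.

More generally, the quantum query complexity of every regular language is $O(1)$, $\widetilde\Theta(\sqrt T)$ or $\Theta(T)$, with lower bounds understood along infinitely many lengths \cite{ags}. So the range that networks of means need to imitate a given finite automaton is always $O(1)$, $\widetilde\Theta(T)$ or $\Theta(T^2)$.

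\subsection{Depth versus matrix size}

At bounded range, networks of unrestricted size solve exactly those symbolic tasks over a fixed alphabet that need a bounded number of quantum queries. Networks of small size can be simulated by classical sampling. A separation between quantum and classical queries therefore separates the two kinds of network.

\begin{corollary}
There are absolute constants $\kappa_0,c>0$ and, for every sufficiently large power of two $T$, an explicit symbolic task with $q=2$ and range $\kappa_0$ with the following property. One SPD-SRU layer, as in Proposition~\ref{prop:sru}, has contrast at least $2$. Every score network with contrast at least $2$, of any depth, has size at least $T^c$.
\end{corollary}

\begin{proof}
Use the Forrelation problem. Read the word as two sign vectors $x,y$ of length $T/2$, and let $H$ be the orthogonal Walsh--Hadamard matrix. The classes are given by $\frac2T|x^\top Hy|\le\frac1{100}$ and $\frac2Tx^\top Hy\ge\frac35$. Aaronson and Ambainis \cite{aa} proved that this problem needs $O(1)$ quantum queries and $\Omega(\sqrt T/\log T)$ randomized queries. So $\Adv=O(1)$, and Proposition~\ref{prop:sru} provides $\kappa_0$. Given a network of size $n$ and contrast at least $2$, Corollary~\ref{cor:sample} with $\varepsilon=1/10$ decides the class with $(n\log T)^{O(1)}$ randomized queries. Hence $n\ge T^c$.
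\end{proof}

\subsection{The role of the activation}

For fixed $\kappa$, Theorem~\ref{thm:cap} says that Fr\'echet networks of size $2$ shatter only $(\log T)^{O(1)}$ sequences. This changes if the Cholesky ReLU may be used between other operations.

\begin{proposition}
Allow the Cholesky ReLU as an additional kind of node. Then, on every symbolic task with $q=2$, networks of size $2$ achieve contrast arbitrarily close to $\kappa$. For $\kappa>2$ they therefore shatter all $2^T$ words.
\end{proposition}

\begin{proof}
Given scalar nodes $a,b$, form $\left(\begin{smallmatrix}a+b&a-b\\a-b&a+b\end{smallmatrix}\right)$, which is a congruence of $a\oplus b$. Apply the Cholesky ReLU. Let $a'$ and $b'$ be the values of the resulting quadratic form at $(\frac12,\frac12)$ and $(\frac12,-\frac12)$.

If $a\ge b$, the matrix is unchanged, so $a'=a$ and $b'=b$. If $a<b$, it becomes $\mathrm{diag}(a+b,\frac{4ab}{a+b})$. Then $a'=b'=\frac{a+b}4+\frac{ab}{a+b}$, which lies strictly between $a$ and $b$. Iterating $a\leftarrow a'$ with $b$ fixed thus converges monotonically to $\max(a,b)$. Iterating $b\leftarrow b'$ with $a$ fixed converges monotonically to $\min(a,b)$. By Dini's theorem both limits are locally uniform. So we can approximate
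\[
\max_{y\in\cC_1}\,\min_t\,X_t[e_{y_t}],
\]
which equals $\kappa$ on $\cC_1$ and $1$ on $\cC_0$.
\end{proof}

\section{Conclusions}

When depth is free, the power of a network of Fr\'echet means is governed by the range of the data and the size of its matrices. At bounded size it computes a sampling statistic of order about $\sqrt\kappa$, and its capacity is bounded independently of the number of parameters. At unbounded size its optimal margin is given by the quantum adversary bound. In neither case does the nonlinearity of the mean substitute for an activation.

Our upper bounds cover a single SPD-SRU layer up to its output activation, and arbitrary networks without intermediate activations. They do not cover stacks with a Cholesky ReLU between layers. The matching lower bounds use the full class of Fr\'echet networks. For a single SPD-SRU layer on binary symbolic tasks, we have shown only that the range needed for contrast $2$ is between orders $\Adv^2$ and $\Adv^4$. The exact exponent for that model remains open, as does the best power of $n$ in Theorem~\ref{thm:poly}.

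\end{document}
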